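\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{mytheo}{Theorem}[section]
\newtheorem{mycor}[mytheo]{Corollary}
\newtheorem{mylem}[mytheo]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Singularity of matrices with independent columns]{The singularity probability of random matrices with independent columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W$ be an $n\times n$ real or complex random matrix with independent columns. Suppose that each column lies in any given subspace of codimension $k$ with probability at most $q^{k}$, where $q\in(0,1)$ is fixed. We prove that $W$ is singular with probability at most $(q+o(1))^{n}$. The base $q$ is optimal, and nothing further is assumed about moments or about the dependence within a column. In particular, the bound holds for $W=BA$, where $B$ is a deterministic $n\times N$ matrix of rank $n$ and $A$ is an $N\times n$ matrix with independent entries whose atoms have mass at most $q$. It depends neither on $B$ nor on the inner dimension $N$.
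\end{abstract}

\maketitle

\section{Introduction}

Two basic questions in the nonasymptotic theory of random matrices are how large a random matrix is, and how likely it is to be invertible. For the first question, independence of the columns is often a good substitute for independence of the entries. The second is more delicate. When the distribution is discrete, invertibility depends on exact linear relations. These are usually controlled by Littlewood--Offord theory, which is a theory of sums of independent scalars.

This paper determines the optimal exponential rate of the singularity probability for a class of matrices in which only the columns are independent. We first recall what is known for independent entries.

\subsection{Matrices with independent entries}

Let $A$ be an $n\times n$ matrix of independent uniform signs. Koml\'os \cite{Kom} proved that $\PP\{\det A=0\}\to0$. Kahn, Koml\'os and Szemer\'edi \cite{KKS} obtained the first exponential bound. Tao and Vu \cite{TV1,TV2} lowered the base to $3/4$, Bourgain, Vu and Wood \cite{BVW} lowered it to $1/\sqrt2$, and Tikhomirov \cite{Tik} proved that
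\begin{equation}\label{eq:tik}
\PP\{\det A=0\}=\big(1/2+o(1)\big)^{n}.
\end{equation}
Jain, Sah and Sawhney \cite{JSS} found the rate for i.i.d.\ entries with any fixed finitely supported law, and the precise asymptotics when the law is not uniform. See also the recent preprint of Hu, Song and Wu \cite{HSW} on sharp asymptotics.

Less is known when the entries have different laws. If they take values in a fixed finite set and their atoms have mass at most $q$, then \cite{BVW} gives the bound $(\sqrt q+o(1))^{n}$. Livshyts, Tikhomirov and Vershynin \cite{LTV} proved a bound $2e^{-cn}$ under uniform anti-concentration and a second moment condition.

An elementary ingredient of the subject is Odlyzko's lemma \cite{Odl}. If a vector $X$ has $n$ independent coordinates whose atoms have mass at most $q$, then
\begin{equation}\label{eq:odl}
\PP\{X\in V\}\le q^{\,n-\dim V}\qquad\text{for every linear subspace }V.
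\end{equation}

\subsection{Matrices with independent columns}

Now let $W$ have independent columns, with dependence allowed inside each column. For isotropic log-concave columns, Fernandez, Livshyts and Mui \cite{FLM} proved sharp estimates for the smallest singular value. Such a matrix has a density, so it is almost surely invertible. Among discrete models, the best understood has columns uniform on the zero-one vectors with $\lfloor n/2\rfloor$ ones, for which \eqref{eq:tik} was proved in \cite{JSS}.

Another natural model is $W=BA$, where $B$ is a deterministic $m\times N$ matrix and $A$ is an $N\times n$ matrix with independent centered entries. Suppose that $\|B\|\le1$. Vershynin \cite{Ver} showed that $\EE\|BA\|\lesssim\sqrt m+\sqrt n$ if the entries have bounded moments of some order greater than four. Dai, Su and Wang \cite{DSW} estimated all moments of $\|BA\|$ for subexponential entries. These bounds do not involve $N$, and our starting point was to ask whether the invertibility of $BA$ is equally insensitive to $N$. The smallest singular value of $BA$ has been studied for square $B$ by Letwin and Polavarapu \cite{LP}. For $N>m$, however, even the question of singularity does not reduce to one about a square matrix with independent entries.

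If $B$ has full row rank, the columns of $BA$ inherit \eqref{eq:odl} from those of $A$. Our main result says that this property alone gives the optimal rate.

\begin{mytheo}\label{thm:main}
Let $q\in(0,1)$. Let $W$ be an $n\times n$ real or complex random matrix whose columns are independent and each satisfy \eqref{eq:odl}. Then
\[
\PP\{\det W=0\}\le q^{n}\exp\big(Cn^{0.99}\big),
\]
where $C$ depends only on $q$.
\end{mytheo}

\begin{mycor}\label{cor:BA}
Let $q\in(0,1)$ and $n\le m\le N$. Let $A=(a_{ij})$ be an $N\times n$ real or complex random matrix with independent columns. Assume that for all $i,j$, the conditional law of $a_{ij}$ given $a_{1j},\dots,a_{i-1,j}$ almost surely has no atom of mass greater than $q$. Then for every deterministic $m\times N$ matrix $B$ of rank $m$ and every deterministic $m\times n$ matrix $S$,
\[
\PP\{\rank(BA+S)<n\}\le q^{m}\exp\big(Cm^{0.99}\big),
\]
where $C$ depends only on $q$.
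\end{mycor}

The base $q$ cannot be improved. Indeed, take independent entries that vanish with probability $q$ and are otherwise Gaussian. Then the first column is zero with probability $q^{n}$.

For sign matrices, Theorem \ref{thm:main} gives a new proof of \eqref{eq:tik}, which uses neither Fourier analysis nor Littlewood--Offord theory. For independent entries with different laws, it replaces the base $\sqrt q$ of \cite{BVW} by $q$ and removes the restriction on the set of values. Corollary \ref{cor:BA} also allows the columns of $A$ to be, for example, Markov chains whose initial and transition probabilities are at most $q$.

The theorem is false over finite fields. The uniform law on $\mathbb F_2^{n}$ satisfies \eqref{eq:odl} with $q=1/2$, but the corresponding matrix is singular over $\mathbb F_2$ with probability at least $1/2$. Note also that \eqref{eq:odl} is invariant under all invertible linear maps, so it cannot imply a quantitative bound on the smallest singular value. We have not optimized the exponent $0.99$.

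We next simplify the model. We work over $\CC$. This includes the real case, because the real points of a complex subspace $V$ form a real subspace of dimension at most $\dim V$. We may assume that $n$ is large in terms of $q$. It is also enough to treat finitely supported column laws $\mu_1,\dots,\mu_n$ such that
\begin{equation}\label{eq:relaxed}
\mu_j(V)\le\min\big\{(1+1/n)q,\ 2q^{\,n-\dim V}\big\}\qquad\text{for every proper subspace }V.
\end{equation}
To see this, fix $n$ and replace each column law, independently, by the empirical measure of $L$ samples. The expected singularity probability is unchanged. A linearly dependent set cannot be shattered by subspaces, so the Vapnik--Chervonenkis theorem \cite{VC} shows that the empirical measures converge uniformly over subspaces. Thus \eqref{eq:relaxed} holds with probability tending to one as $L\to\infty$.

Here is the idea of the proof when the columns have a common law $\mu$. If $W$ is singular, its columns span a proper subspace $H$. Let $\nu$ be the law of $H$ conditioned on $\mu(H)\approx p$. About $n$ fresh samples from $\mu$ all fall in $H$ with probability about $p^{n}$. If another way of sampling finds $H$ with a much higher probability, then the event on which we conditioned is correspondingly rare. This comparison is the swapping method of \cite{KKS,TV1}, where the better sampler is a lazy version of the column.

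We construct the better sampler by reweighting $\mu$ and $\nu$ together. Suppose that $\mu$ is in radial isotropic position. Then the orthogonality of a point $x$ to a normal vector of $H$ forces a correlation of about $1/n$ between suitable random quadratic functions of $x$ and of $H$. We tilt the two measures slightly by these functions, restore isotropy, and repeat. At the price of keeping a fraction $e^{-T/2}$ of each measure, the probability that $x\in H$ rises by a factor $e^{T/n}$. Over $n$ samples we gain $e^{T}$, and we have lost $e^{-T/2}$ of the subspaces. The net gain $e^{T/2}$ is thus the reciprocal of the remaining mass of $\mu$. Condition \eqref{eq:odl} allows us to continue until this mass is about $q^{n}/p$. Most of the work goes into the possibility that the reweighted measures concentrate on smaller subspaces.

Radial isotropic position is due to Tyler \cite{Tyl}, Barthe \cite{Bar} and Forster \cite{For}. Dvir, Saraf and Wigderson \cite{DvSW} used it to study linear dependencies among real vectors. Our reweighting is a discrete variant of Eldan's stochastic localization \cite{Eld}. Gaussian rounding and density increments have been used to find structured submatrices of low rank matrices, for instance by Rothvoss \cite{Rot} and by Sudakov and Tomon \cite{ST}. In fixed dimension, hyperplanes containing many points of a given set were counted by Elekes and T\'oth \cite{ET}.

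Section 2 fixes the notation and constructs the correlated random functions. Section 3 carries out the reweighting and proves Theorem \ref{thm:main} and Corollary \ref{cor:BA}.

\section{Preliminaries}

\subsection{Notations}

The letter $C$ denotes constants that depend only on $q$ and may differ between occurrences. Throughout, $n$ is sufficiently large in terms of $q$, and
\[
\gamma=n^{-1/50},\qquad r=\lceil\gamma^{3}n\rceil,\qquad\varepsilon=\gamma^{9},\qquad\delta=\gamma^{14}.
\]
In particular, $r\ge\gamma^{-47}$ and $\delta n/r\le\gamma^{11}$. Vector spaces are complex and finite dimensional, and subspaces are linear. For subspaces $F,H$ we write $\codim_F H=\dim F-\dim(F\cap H)$.

Measures on points or on subspaces are nonnegative and finitely supported, and $|\alpha|$ is the total mass of $\alpha$. A \emph{pair} $(\alpha,\beta)$ consists of a nonzero measure $\alpha$ on a vector space $E$ and a nonzero measure $\beta$ on the set of subspaces of $E$. Its \emph{incidence mass} and \emph{density} are
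\[
I(\alpha,\beta)=\sum_{H}\beta(\{H\})\,\alpha(H),\qquad\rho(\alpha,\beta)=\frac{I(\alpha,\beta)}{|\alpha||\beta|}.
\]
A \emph{subpair} is a pair $(\alpha',\beta')$ with $\alpha'\le\alpha$ and $\beta'\le\beta$. A \emph{probability pair} has $|\alpha|=|\beta|=1$. A submeasure of an image measure is the image of a submeasure, which we call its \emph{lift}.

\subsection{Radial isotropic position}

The following form of the theorem of Tyler, Barthe and Forster applies to any measure that is not concentrated at the origin. We include the standard proof.

\begin{mylem}\label{lem:forster}
Let $\alpha$ be a measure on $E$ with $\alpha(E\setminus\{0\})>0$. There are a nonzero subspace $F$ and an inner product on $F$ such that
\[
\int_{F\setminus\{0\}}P_x\,d\alpha(x)=\sigma\,\mathrm{Id}_F,\qquad\sigma=\frac{\alpha(F\setminus\{0\})}{\dim F}\ge\frac{\alpha(E\setminus\{0\})}{\dim E},
\]
where $P_x$ is the orthogonal projection onto $\CC x$.
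\end{mylem}

\begin{proof}
Among the nonzero subspaces maximizing $\alpha(F\setminus\{0\})/\dim F$, take one of minimal dimension $d$. Let $\pi$ be $\alpha$ restricted to $F\setminus\{0\}$ and normalized. Then $\pi(V)<\dim V/d$ whenever $\{0\}\ne V\subsetneq F$. Fix an inner product on $F$, and set
\[
\Psi(Q)=\int\log\langle Qx,x\rangle\,d\pi(x)
\]
for positive definite $Q$ with $\det Q=1$.

Consider a sequence with $\|Q\|\to\infty$, and denote the eigenvalues by $\lambda_1\ge\dots\ge\lambda_d$. Along a subsequence, the corresponding orthonormal eigenbases converge to a basis $e_1,\dots,e_d$. Put $V_i=\Span(e_{i+1},\dots,e_d)$. For $x\in V_{i-1}\setminus V_i$ we have $\log\langle Qx,x\rangle\ge\log\lambda_i-O(1)$ along the subsequence. Since $\sum_i\log\lambda_i=0$, summation by parts gives
\[
\Psi(Q)\ge\sum_{i=1}^{d-1}\Big(\frac{d-i}{d}-\pi(V_i)\Big)\log\frac{\lambda_i}{\lambda_{i+1}}-O(1)\longrightarrow\infty.
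\]
Hence $\Psi$ attains its minimum. Use a minimizer as the new inner product. Differentiating $\Psi(e^{tY})$ at $t=0$ gives $\tr(Y\int P_x\,d\pi)=0$ for every traceless Hermitian $Y$. Therefore $\int P_x\,d\pi=\mathrm{Id}_F/d$.
\end{proof}

\subsection{Truncated Gaussian variables}

Let $\chi(z)=\max\{-1/\gamma,\min\{z,1/\gamma\}\}$. If $g,g'$ are jointly Gaussian standard variables with correlation $\tau\in[0,1]$, then
\begin{equation}\label{eq:hermite}
(1-\gamma)\tau\le\EE\chi(g)\chi(g')\le\tau.
\end{equation}
Indeed, the middle term equals $\sum_{k\ge1}c_k^{2}\tau^{k}$, where $c_k$ are the normalized Hermite coefficients of $\chi$. Here $\sum_kc_k^{2}\le1$ and $c_1=\PP\{|g|\le1/\gamma\}\ge1-\gamma^{2}$.

\begin{mylem}\label{lem:uv}
Let $(\alpha,\beta)$ be a probability pair on a space $E$ with $\dim E\le d$. Let $j\ge1$, and put $\kappa=(1-\gamma)\sqrt j/(d+2)$. There are a subspace $F$ with $\alpha(F)\ge1/(d+1)$ and real random variables $u(x)$, $x\in\supp\alpha$, and $v(H)$, $H\in\supp\beta$, with the following properties.
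\begin{enumerate}
\item[(i)] They are centered, have variance at most $1$, and are bounded in absolute value by $2/\gamma$.
\item[(ii)] $\int u\,d\alpha=0$ almost surely.
\item[(iii)] If $\codim_FH\ge j$ and $x\in H$, then $\EE u(x)v(H)=\kappa$. If $\codim_FH<j$, then $v(H)=0$.
\end{enumerate}
\end{mylem}

\begin{proof}
If $\alpha(\{0\})\ge1/(d+1)$, take $F=\{0\}$ and $u=v=0$. Otherwise take $F$ from Lemma \ref{lem:forster}, so that $\sigma\ge1/(d+1)$. Let $\Gamma$ be a standard Gaussian vector in the real Hilbert space of Hermitian operators on $F$, with the trace inner product. Set $g_x=\tr(\Gamma P_x)$ for $x\in F\setminus\{0\}$, and $g_x=0$ for all other $x$. Define
\[
u(x)=\frac{1}{\sqrt{1+\sigma}}\Big(\chi(g_x)-\int\chi(g_{y})\,d\alpha(y)\Big).
\]
The $g_x$ have nonnegative covariances, so \eqref{eq:hermite} gives
\[
(1+\sigma)\EE u(x)^{2}\le1+\iint\EE g_yg_{y'}\,d\alpha(y)\,d\alpha(y')=1+\sigma^{2}\dim F\le1+\sigma.
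\]

Suppose that $k=\codim_FH\ge j$. Let $P$ be the projection onto the orthogonal complement of $H\cap F$ in $F$, and put $g_H=\tr(\Gamma P)/\sqrt k$. This is a standard Gaussian variable. The covariance $\EE g_yg_H$ is nonnegative, vanishes for $y\in H$, and has $\alpha$-integral $\sigma\sqrt k$. Hence for $x\in H$,
\[
-\EE u(x)\chi(g_H)=\frac{1}{\sqrt{1+\sigma}}\int\EE\chi(g_y)\chi(g_H)\,d\alpha(y)\ge\frac{(1-\gamma)\sigma\sqrt k}{\sqrt{1+\sigma}}\ge\kappa.
\]
This covariance does not depend on $x\in H$. We can therefore take $v(H)=-c_H\chi(g_H)$ with a suitable $c_H\in(0,1]$.
\end{proof}

By Carath\'eodory's theorem, the vector $(u,v)$ can be chosen to take finitely many values. No measurability question then arises when the lemma is applied repeatedly.

We also use the Azuma--Hoeffding inequality in the following form. If $Y_1,\dots,Y_L$ is an adapted sequence with $|Y_t|\le b$, and each $Y_t$ has conditional mean at most $a$ given the past, then
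\begin{equation}\label{eq:azuma}
\PP\Big\{\sum_{t\le L}Y_t>L(a+\tau)\Big\}\le\exp\Big(-\frac{L\tau^{2}}{2b^{2}}\Big),\qquad\tau>0.
\end{equation}

\section{Proof of the main result}

\subsection{Raising the density}

The next result is the reweighting step described in the Introduction. Its hypothesis ensures that the second alternative in Lemma \ref{lem:uv}(iii) rarely occurs.

\begin{mytheo}\label{thm:inc}
Let $(\alpha,\beta)$ be a probability pair on $E$ with $I(\alpha,\beta)>0$. Let
\[
\dim E\le d\le2n,\qquad1\le\sqrt j\le\gamma d,\qquad\gamma^{-6}\le T\le n.
\]
For a subspace $F$, let $\beta_F$ be the restriction of $\beta$ to $\{H:\codim_FH<j\}$. Assume that
\begin{equation}\label{eq:hyp}
I(\alpha,\beta_F)\le e^{-T/\gamma^{4}}I(\alpha,\beta)\qquad\text{whenever}\quad\alpha(F)\ge e^{-T/\gamma^{4}}.
\end{equation}
Then there is a subpair $(\alpha',\beta')$ such that
\begin{gather*}
|\alpha'|\le e^{-T/2},\qquad I(\alpha',\beta')\ge e^{-(1+13\gamma)T}I(\alpha,\beta),\\
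\rho(\alpha',\beta')\ge\Big(1-\frac2n\Big)\exp\Big(\frac{(1-2\gamma)T\sqrt j}{d+2}\Big)\rho(\alpha,\beta).
\end{gather*}
\end{mytheo}

\begin{proof}
Let $L=\lceil T/\gamma^{4}\rceil\ge\gamma^{-10}$, let $I=I(\alpha,\beta)$, and let $\kappa\le\gamma$ be as in Lemma \ref{lem:uv}. We define random weights, starting from $f_0=g_0=1$. Given the past up to time $t<L$, apply Lemma \ref{lem:uv} to $(f_t\alpha,\beta)$ to obtain $F_t,u_t,v_t$, and set
\[
f_{t+1}=(1+\gamma^{2}u_t)f_t,\qquad g_{t+1}=(1+\gamma^{2}v_t)g_t.
\]
Then $f_t\alpha$ is always a probability measure, $\EE g_t(H)=1$, and $0<f_t,g_t\le e^{2\gamma L}$.

Call $H$ \emph{active} at time $t$ if $\codim_{F_t}H\ge j$. Let $N_t(H)$ count the times before $t$ at which $H$ is active. For $x\in H$, Lemma \ref{lem:uv} shows that
\[
Z_t(x,H)=f_t(x)\,g_t(H)\,(1+\gamma^{4}\kappa)^{-N_t(H)}
\]
is a martingale with mean one. We may thus define a probability measure on triples consisting of a point, a subspace and a path by
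\[
d\QQ=I^{-1}\mathbf 1_{\{x\in H\}}Z_L(x,H)\,d\alpha(x)\,d\beta(H)\,d\PP.
\]
Let $R=e^{(1/2+6\gamma)T}$. We claim that, with $\QQ$-probability at least $1-1/n$,
\begin{equation}\label{eq:typical}
N_L(H)=L,\qquad f_L(x)\le R,\qquad g_L(H)\le R.
\end{equation}

First, $\alpha(F_t)\ge e^{-2\gamma L}/(d+1)\ge e^{-T/\gamma^{4}}$. The subspace $F_t$ is determined by the past at time $t$, and $Z_t\le e^{4\gamma L}$. By \eqref{eq:hyp},
\[
\QQ\{N_L(H)<L\}\le\sum_{t<L}e^{4\gamma L}\,\frac{\EE I(\alpha,\beta_{F_t})}{I}\le Le^{4\gamma L-T/\gamma^{4}}\le\frac1{2n}.
\]

Next, condition on $x$, $H$ and the past. Write $z=\gamma^{2}u_t(x)$ and $w=\gamma^{2}v_t(H)$, so that $|z|,|w|\le2\gamma$. Under $\QQ$, the next step has density $(1+z)(1+w)/(1+\EE zw)$ with respect to its law under $\PP$, where $0\le\EE zw\le\gamma^{4}\kappa$. We have
\[
(1+z)\log(1+z)\le z+(1+2\gamma)z^{2}/2.
\]
Hence the conditional $\QQ$-mean of $\log(1+z)$ is at most
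\[
\gamma^{4}\kappa+(1+2\gamma)^{2}\gamma^{4}/2\le(1/2+4\gamma)\gamma^{4}.
\]
Apply \eqref{eq:azuma} with $b=3\gamma$ and $\tau=\gamma^{5}$. Since $(1/2+5\gamma)\gamma^{4}L\le\log R$, we obtain
\[
\QQ\{f_L(x)>R\}\le e^{-\gamma^{8}L/18}\le\frac1{4n}.
\]
The same computation applies to $g_L(H)$, and the claim follows.

Put $\tilde\alpha=\min\{f_L,R\}\alpha$ and $\tilde\beta=\min\{g_L,R\}\beta$. Then $|\tilde\alpha|\le1$ and $\EE|\tilde\beta|\le1$, while \eqref{eq:typical} gives
\[
\EE I(\tilde\alpha,\tilde\beta)\ge J:=(1-1/n)(1+\gamma^{4}\kappa)^{L}I.
\]
So there is an outcome for which
\[
I(\tilde\alpha,\tilde\beta)\ge J\,\frac{n|\tilde\beta|+1}{n+1}.
\]
For this outcome take $\alpha'=\tilde\alpha/R$ and $\beta'=\tilde\beta/R$. This subpair satisfies
\[
|\alpha'|\le\frac1R,\qquad I(\alpha',\beta')\ge\frac{J}{(n+1)R^{2}},\qquad\rho(\alpha',\beta')\ge\frac{nJ}{n+1}.
\]
The stated bounds follow, because $(1+\gamma^{4}\kappa)^{L}\ge e^{(1-\gamma)\kappa T}$ and $e^{\gamma T}\ge2n$.
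\end{proof}

\subsection{Regular pairs}

Between applications of Theorem \ref{thm:inc} we pass to pairs whose incidences are evenly distributed. For a pair on $\CC^{n}$, let $F(\alpha)$ be the span of $\supp\alpha$, and let $M(\beta)$ be the intersection of the subspaces in $\supp\beta$. Fix $p_*\in(0,1]$, and define
\[
\bar\rho=\min\{\rho,p_*\},\qquad\Phi(\alpha,\beta)=\bar\rho(\alpha,\beta)^{r}\,|\alpha||\beta|\,e^{-\delta(\dim F(\alpha)-\dim M(\beta))}.
\]
A probability pair of positive density is \emph{regular} if no subpair has a larger value of $\Phi$. Note that the exponential factor does not decrease on passing to a subpair.

\begin{mylem}\label{lem:reg}
Every pair $(\alpha,\beta)$ of positive density has a subpair $(\alpha',\beta')$ whose normalization is regular and which satisfies
\[
\bar\rho(\alpha',\beta')\ge e^{-2\gamma^{11}}\bar\rho(\alpha,\beta),\qquad\frac{|\alpha'||\beta'|}{|\alpha||\beta|}\ge e^{-2\delta n}\Big(\frac{\bar\rho(\alpha,\beta)}{\bar\rho(\alpha',\beta')}\Big)^{r}.
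\]
\end{mylem}

\begin{proof}
Set $\Phi=0$ when one of the measures vanishes. Then $\Phi$ is upper semicontinuous on the compact set $\{\alpha'\le\alpha,\ \beta'\le\beta\}$. Take a maximizer. Its normalization is regular by homogeneity. The inequality $\Phi(\alpha',\beta')\ge\Phi(\alpha,\beta)$ gives the second bound, which implies the first.
\end{proof}

Given a regular pair $(\alpha,\beta)$ of density $\rho$, call $H$ \emph{good} if
\[
\alpha(V)\le\gamma\rho\quad\text{for every subspace }V\subset H\cap F(\alpha)\text{ with }\dim V\le\dim F(\alpha)-r.
\]
Thus random points of a good subspace tend to be linearly independent until they almost span $F(\alpha)$.

\begin{mylem}\label{lem:prop}
Let $(\alpha,\beta)$ be regular with density $\rho$, and write $F=F(\alpha)$, $M=M(\beta)$.
\begin{enumerate}
\item[(a)] Suppose that $\rho<p_*$ or $p_*=1$. Then for $H\in\supp\beta$ and $x\in\supp\alpha$,
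\[
\alpha(H)\ge(1-1/r)\rho,\qquad\beta\{H':x\in H'\}\ge(1-1/r)\rho.
\]
Moreover, for subspaces $V\subset F$ and $U\supset M$,
\[
\alpha(V)\le4e^{-\delta(\dim F-\dim V)},\qquad\beta\{H:H\supset U\}\le4e^{-\delta(\dim U-\dim M)}.
\]
\item[(b)] If $\rho<e^{-\gamma}p_*$, then every subpair satisfies
\[
I(\alpha',\beta')\le e^{\gamma}\rho\max\{|\alpha'||\beta'|,\ e^{-\gamma r}\}.
\]
\item[(c)] If $\rho<e^{-\gamma}p_*$, then the good subspaces have $\beta$-measure at least $1/2$.
\end{enumerate}
\end{mylem}

\begin{proof}
(a) Remove a small mass $t$ from $\beta$ at $H$. The truncation at $p_*$ has no effect, so regularity gives $(\rho-t\alpha(H))^{r}(1-t)^{1-r}\le\rho^{r}$. Differentiating at $t=0$ proves the first inequality. The second is proved in the same way.

Consequently, restricting $\alpha$ to a subspace $V\subset F$ of positive measure leaves density at least $(1-1/r)\rho$. Regularity then gives
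\[
(1-1/r)^{r}\alpha(V)\,e^{\delta(\dim F-\dim V)}\le1,
\]
and $(1-1/r)^{r}\ge1/4$. Restricting $\beta$ to $\{H\supset U\}$ gives the last inequality.

(b) By enlarging the subpair, we may assume that $|\alpha'||\beta'|\ge e^{-\gamma r}$. Regularity gives $\bar\rho(\alpha',\beta')\le e^{\gamma}\rho<p_*$. Hence $\rho(\alpha',\beta')\le e^{\gamma}\rho$.

(c) Suppose not. For each $H$ that is not good, choose $V_H\subset H\cap F$ with $\dim V_H\le\dim F-r$ and $\alpha(V_H)>\gamma\rho$. Let $\hat\beta$ be the law of $V_H$ when $H$ is drawn from $\beta$ conditioned on not being good. We apply Theorem \ref{thm:inc} to $(\alpha,\hat\beta)$ on $F$, with $d=n$, $j=r/2$ and $T=\gamma^{-28}$.

If $F'\subset F$ and $\alpha(F')\ge e^{-\gamma^{-32}}$, then (a) gives
\[
\dim F-\dim F'\le(\gamma^{-32}+2)/\delta\le r/2.
\]
So $\codim_{F'}V_H\ge r/2$ for every $H$, and \eqref{eq:hyp} holds. Also, $T\sqrt j/(n+2)\ge\gamma^{-3/2}/2$. Lift the resulting subpair and halve its second measure. Since $V_H\subset H$, we obtain a subpair of $(\alpha,\beta)$ with
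\[
\rho(\alpha',\beta')\ge e^{1/\gamma}\gamma\rho>e^{\gamma}\rho,\qquad I(\alpha',\beta')\ge\tfrac12e^{-2T}\gamma\rho>e^{\gamma}\rho\,e^{-\gamma r}.
\]
This contradicts (b).
\end{proof}

The cost of raising the density of a regular pair is governed by the dimension of $F/(F\cap M)$.

\begin{mylem}\label{lem:round}
In the setting of Lemma \ref{lem:prop}, assume that $\rho<e^{-\gamma}p_*$. Put $h=\codim_FM$ and $T=\varepsilon(h+r+2)$. There is a subpair $(\alpha',\beta')$, with $\beta'$ supported on good subspaces, such that
\[
|\alpha'|\le e^{-T/2},\qquad|\alpha'||\beta'|\ge e^{-(1+14\gamma)T},\qquad\rho(\alpha',\beta')\ge e^{(1-3\gamma)\varepsilon}\rho.
\]
\end{mylem}

\begin{proof}
Let $\hat\beta\le2\beta$ be $\beta$ conditioned on the good subspaces. By Lemma \ref{lem:prop}(a), $I(\alpha,\hat\beta)\ge(1-1/r)\rho$. Map each point $x$ and each subspace $H\cap F$ to its image in $F/(F\cap M)$. This preserves both incidence and non-incidence. We apply Theorem \ref{thm:inc} to the image of $(\alpha,\hat\beta)$, with $d=h+r$ and $j=1$.

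To check \eqref{eq:hyp}, note that $T/\gamma^{4}\le2\gamma^{5}n\le\gamma r/3$. Let $F'\subset F$ satisfy $\alpha(F')\ge e^{-\gamma r/3}$. The restrictions of $\alpha$ to $F'$ and of $\beta$ to $\{H\supset F'\}$, if nonzero, have density $1>e^{\gamma}\rho$. Lemma \ref{lem:prop}(b) therefore gives $\beta\{H\supset F'\}\le e^{-2\gamma r/3}$. A second use of (b) gives
\[
I\big(\alpha,\hat\beta|_{\{H\supset F'\}}\big)\le2e^{\gamma}\rho\,e^{-2\gamma r/3}\le e^{-\gamma r/3}I(\alpha,\hat\beta),
\]
as required.

Lift the subpair given by Theorem \ref{thm:inc} and halve its second measure. We get a subpair of $(\alpha,\beta)$ with $|\alpha'|\le e^{-T/2}$ and with density at least
\[
(1-2/n)(1-1/r)e^{(1-2\gamma)\varepsilon}\rho\ge e^{(1-3\gamma)\varepsilon}\rho.
\]
Its incidence mass is at least $\frac14e^{-(1+13\gamma)T}\rho$, which exceeds $e^{\gamma}\rho e^{-\gamma r}$. The bound on $|\alpha'||\beta'|$ now follows from (b).
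\end{proof}

\subsection{Subspaces of large measure}

We now iterate. The conclusion is that a family of subspaces of average measure at least $p$ has many members containing one common subspace.

\begin{mytheo}\label{thm:heavy}
Let $(\mu,\nu)$ be a probability pair on $\CC^{n}$, and assume that $\mu(V)\le2q^{\,n-\dim V}$ for all subspaces $V$. Let $0<p\le q$, and suppose that $I(\mu,\nu)\ge p$. Then there is a subspace $V$ of some dimension $k<n$ such that
\begin{equation}\label{eq:heavy}
\nu\{H:H\supset V\}\ge\binom{n}{k+1}p^{k+1}q^{-n}e^{-C\gamma n\log n}.
\end{equation}
\end{mytheo}

\begin{proof}
Set $p_*=\min\{1,pe^{1/\gamma^{2}}\}$ and $\theta=2q^{(1-\gamma)n}/p$.

\smallskip
\emph{Step 1: the iteration.}
We construct regular pairs $(\alpha_i,\beta_i)$ and nondecreasing sequences $\xi_i,\zeta_i\ge0$ such that $(e^{-\xi_i}\alpha_i,e^{-\zeta_i}\beta_i)$ is a decreasing sequence of subpairs of $(\mu,\nu)$. Write
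\begin{gather*}
p_i=\bar\rho(\alpha_i,\beta_i),\qquad p_{-1}=p,\qquad\Delta_i=\log(p_i/p_{i-1}),\\
F_i=F(\alpha_i),\qquad M_i=M(\beta_i),\qquad k_i=\dim F_i,\qquad b_i=\dim(F_i\cap M_i),
\end{gather*}
and let $T_i=\varepsilon(k_i-b_i+r+2)$. The spaces $F_i$ decrease and the spaces $M_i$ increase.

The pair with index $0$ is obtained by applying Lemma \ref{lem:reg} to $(\mu,\nu)$. We stop at the first index $s$ for which
\[
e^{-\xi_s}\le\theta\qquad\text{or}\qquad p_s\ge e^{-\gamma}p_*.
\]
For $i<s$, the next pair is obtained by applying Lemma \ref{lem:round} and then Lemma \ref{lem:reg}. These lemmas give $\Delta_0\ge-2\gamma^{11}$ and $\xi_0+\zeta_0\le r\Delta_0+2\delta n$. For $0\le i<s$ they give
\begin{gather*}
\Delta_{i+1}\ge(1-4\gamma)\varepsilon,\qquad\xi_{i+1}-\xi_i\ge T_i/2,\\
(\xi_{i+1}+\zeta_{i+1})-(\xi_i+\zeta_i)\le(1+14\gamma)T_i+r\Delta_{i+1}+2\delta n.
\end{gather*}
Since $p_i\le pe^{1/\gamma^{2}}$, the process stops, with $s\le3\gamma^{-11}$ and $\sum_{i=0}^{s}|\Delta_i|\le2\gamma^{-2}$. Hence
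\begin{equation}\label{eq:errors}
r\sum_{i=0}^{s}|\Delta_i|+2\delta n(s+1)+\varepsilon s(r+2)\le C\gamma n.
\end{equation}

It follows that $\xi_0\le C\gamma n$ and $\xi_{i+1}-\xi_i\le C\gamma n$. As $\theta\ge q^{n}$, the stopping rule gives $\xi_s\le Cn$. Therefore $\sum_{i<s}T_i\le2\xi_s\le Cn$, and so $\zeta_s\le Cn$. Summing the increments and using \eqref{eq:errors}, we get for every $t\le s$
\begin{equation}\label{eq:cost}
\xi_t+\zeta_t\le(1-4\gamma)\sum_{i<t}T_i+C\gamma n\le\sum_{i=0}^{t}(k_i-b_i)\Delta_i+C\gamma n.
\end{equation}
In the last inequality we used $(1-4\gamma)\varepsilon\le\Delta_i$ for $i\ge1$. For $i=0$ we used $T_0\le\gamma n$ and $\Delta_0\ge-\gamma$.

\smallskip
\emph{Step 2: building a common subspace.}
Suppose that $t<s$, or that $t=s$ and $p_*=1$. We show that there is a subspace $V$ of dimension $k$, with $n-C\gamma n\le k<n$, such that
\begin{equation}\label{eq:build}
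\nu\{H\supset V\}\ge p^{k}\exp\Big(\xi_t+\sum_{i=0}^{t}b_i\Delta_i-C\gamma n\Big).
\end{equation}

For $i\le t$, the $i$th pair has density $p_i$, and Lemma \ref{lem:prop}(a) applies to it. Every $H\in\supp\beta_t$ is good for all pairs with index $i<t$, by construction. If $t<s$, the subspaces that are also good for the $t$th pair have $\beta_t$-measure at least $1/2$, by Lemma \ref{lem:prop}(c). If $p_*=1$, then $p_i\ge e^{-2/\gamma^{2}}$, whereas $\delta r\ge\gamma^{-33}$. Thus
\begin{equation}\label{eq:dense}
4e^{-\delta r}\le\gamma p_i\quad(0\le i\le s)\qquad\text{if }p_*=1,
\end{equation}
and in this case every subspace is good, by Lemma \ref{lem:prop}(a).

Let $w_i=\max\{k_i-r,0\}$ for $i\le t$, and $w_{t+1}=0$. For $i=t,t-1,\dots,0$, draw $w_i-w_{i+1}$ points from $\alpha_i$, all independently. The total number of points is $k=w_0<n$. Since $e^{-\xi_0}\le\mu(F_0)\le2q^{\,n-k_0}$, we have $k\ge n-C\gamma n$.

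Fix $H\in\supp\beta_t$ that is good for all pairs with index at most $t$. When a point is drawn from $\alpha_i$, the earlier points span a subspace of $F_i$ of dimension at most $k_i-r$. If they all lie in $H$, then the new point lies in $H$ and outside their span with probability at least $(1-1/r-\gamma)p_i\ge(1-2\gamma)p_i$. So the $k$ points are linearly independent and lie in $H$ with probability at least
\[
(1-2\gamma)^{n}\prod_{i=0}^{t}p_i^{\,w_i-w_{i+1}}=(1-2\gamma)^{n}p^{k}\exp\Big(\sum_{i=0}^{t}w_i\Delta_i\Big).
\]
Integrate over such $H$ with respect to $e^{-\zeta_t}\beta_t\le\nu$, and use \eqref{eq:errors}. For some outcome, the span $V$ of the points has dimension $k$ and satisfies
\[
\nu\{H\supset V\}\ge p^{k}\exp\Big(\sum_{i=0}^{t}k_i\Delta_i-\zeta_t-C\gamma n\Big).
\]
Together with \eqref{eq:cost}, this proves \eqref{eq:build}. For this value of $k$ we also have $\binom n{k+1}\le e^{C\gamma n\log n}$.

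It remains to consider the three ways in which the iteration can end.

\smallskip
\emph{Step 3: the case $e^{-\xi_s}\le\theta$.}
Here $e^{\xi_s}\ge pq^{-n}e^{-C\gamma n}$. If $s=0$, then $pq^{-n}\le e^{C\gamma n}$, and \eqref{eq:heavy} holds with $V=\{0\}$. If $s\ge1$, use \eqref{eq:build} with $t=s-1$. Since $\xi_{s-1}\ge\xi_s-C\gamma n$ and $\sum_{i\le t}b_i\Delta_i\ge-\gamma n$, we obtain \eqref{eq:heavy}.

\smallskip
\emph{Step 4: the case $e^{-\xi_s}>\theta$ and $p_*<1$.}
Now $I(\alpha_s,\beta_s)\ge pe^{1/\gamma^{2}-\gamma}$. Every subspace $U$ of dimension at most $\gamma n$ satisfies
\[
\alpha_s(U)\le2e^{\xi_s}q^{(1-\gamma)n}\le p.
\]
Draw $k=\lceil\gamma n\rceil$ independent points from $\alpha_s$. They are linearly independent and lie in a given $H$ with probability at least $(\alpha_s(H)-p)_+^{k}$. Integrate over $H$ and apply Jensen's inequality. Since $\zeta_s\le Cn$, some subspace $V$ of dimension $k$ satisfies
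\[
\nu\{H\supset V\}\ge e^{-\zeta_s}\big(I(\alpha_s,\beta_s)-p\big)^{k}\ge p^{k}\exp\Big(\frac{n}{2\gamma}-Cn\Big)\ge2^{n}q^{-n}p^{k}.
\]
This implies \eqref{eq:heavy}.

\smallskip
\emph{Step 5: the case $e^{-\xi_s}>\theta$ and $p_*=1$.}
Now $p_s\ge e^{-\gamma}$. By \eqref{eq:build} with $t=s$, it suffices to prove that
\begin{equation}\label{eq:dual}
\exp\Big(\xi_s+\sum_{i=0}^{s}b_i\Delta_i\Big)\ge q^{-n}e^{-C\gamma n}.
\end{equation}
We argue as in Step 2, with the roles of points and subspaces exchanged.

Put $c_i=\dim(F_s\cap M_i)\le b_i$ for $i\le s$, and $c_{s+1}=k_s$. This sequence is nondecreasing. For $i=s,s-1,\dots,0$, draw $c_{i+1}-c_i$ subspaces from $\beta_i$, all independently. Denote them by $H_1,H_2,\dots$ in the order drawn, and let $U_l=F_s\cap H_1\cap\dots\cap H_l$. Fix $x\in\supp\alpha_s$, and consider the events
\[
\mathcal E_l=\{x\in U_l,\ \dim U_l\le k_s-l+r\}.
\]
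The event $\mathcal E_0$ is certain.

Suppose that $\mathcal E_l$ holds and that $H_{l+1}$ is drawn from $\beta_i$, so that $k_s-l>c_i$. We have $x\in H_{l+1}$ with probability at least $(1-1/r)p_i$. When this happens, $\mathcal E_{l+1}$ can fail only if $\dim U_l=k_s-l+r$ and $H_{l+1}\supset U_l+M_i$. In that situation,
\[
\dim(U_l+M_i)-\dim M_i=\dim U_l-\dim(U_l\cap M_i)\ge r.
\]
By Lemma \ref{lem:prop}(a) and \eqref{eq:dense}, the inclusion has probability at most $\gamma p_i$. Hence $\mathcal E_{l+1}$ has conditional probability at least $(1-2\gamma)p_i$.

After all $k_s-c_0$ draws, average over $x$ with respect to $\alpha_s$. We find a subspace $U$ with $\dim U\le c_0+r$ and
\[
\alpha_s(U)\ge(1-2\gamma)^{n}\prod_{i=0}^{s}p_i^{\,c_{i+1}-c_i}=(1-2\gamma)^{n}\,p_s^{k_s}\,p^{-c_0}\exp\Big(-\sum_{i=0}^{s}c_i\Delta_i\Big).
\]
On the other hand, the hypothesis on $\mu$ and the inequality $p\le q$ give
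\[
\alpha_s(U)\le2e^{\xi_s}q^{\,n-c_0-r}\le e^{\xi_s+C\gamma n}q^{n}p^{-c_0}.
\]
Finally, $p_s^{k_s}\ge e^{-\gamma n}$ and $\sum_ic_i\Delta_i\le\sum_ib_i\Delta_i+\gamma n$. Comparing the two bounds on $\alpha_s(U)$ proves \eqref{eq:dual}.
\end{proof}

We can now prove the results stated in the Introduction.

\begin{proof}[Proof of Theorem \ref{thm:main}]
As explained in the Introduction, we may assume that the columns $X_1,\dots,X_n$ have finitely supported laws $\mu_1,\dots,\mu_n$ satisfying \eqref{eq:relaxed}. Let $\mathbf H$ be their span. For a proper subspace $H$, put $p(H)=\max_j\mu_j(H)$.

If $W$ is singular, then for some $j$ the column $X_j$ lies in the span of the others, and that span equals $\mathbf H$. Conditioning on the other columns and summing over $j$ gives
\begin{equation}\label{eq:light}
\PP\{\det W=0,\ p(\mathbf H)<q^{n}\}\le nq^{n}.
\end{equation}

The proper subspaces with $p(H)\ge q^{n}$ are covered by at most $Cn^{3}$ classes of the form
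\[
\mathcal H=\{H\subsetneq\CC^{n}:\ p\le\mu_j(H)=p(H)\le(1+1/n)p\},
\]
where $j\le n$ and $p=q(1+1/n)^{-l}$ for an integer $0\le l\le Cn^{2}$. Fix a class with $\PP\{\mathbf H\in\mathcal H\}>0$. Apply Theorem \ref{thm:heavy} with $\mu=\mu_j$, taking $\nu$ to be the conditional law of $\mathbf H$ given $\mathbf H\in\mathcal H$. It provides a subspace $V$ of dimension $k<n$ satisfying \eqref{eq:heavy}.

Suppose that $V\subset\mathbf H\in\mathcal H$. Since $\dim(\mathbf H/V)\le n-k-1$, there is a set $J$ of $n-k-1$ indices such that
\[
\mathbf H=V+\Span\{X_i:i\in J\}.
\]
For fixed $J$, condition on the columns indexed by $J$. This determines the right-hand side. If it belongs to $\mathcal H$, then each of the other $k+1$ columns lies in it with probability at most $(1+1/n)p$. A union bound over $J$ gives
\[
\PP\{\mathbf H\in\mathcal H\}\,\nu\{H\supset V\}\le e\binom n{k+1}p^{k+1}.
\]
Comparison with \eqref{eq:heavy} yields $\PP\{\mathbf H\in\mathcal H\}\le q^{n}e^{C\gamma n\log n}$. Sum over the classes and add \eqref{eq:light}. Since $\gamma n\log n=n^{0.98}\log n$, the theorem follows.
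\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:BA}]
Let $A_j$ and $S_j$ be the $j$th columns of $A$ and $S$, and let $V\subset\CC^{m}$ have codimension $k$. Since $B$ is surjective, $\{a\in\CC^{N}:Ba+S_j\in V\}$ is an affine subspace of codimension $k$. By Gaussian elimination, there are $k$ distinct coordinates each of which, on this affine subspace, is a function of the preceding coordinates. Exposing the coordinates of $A_j$ in order gives
\[
\PP\{BA_j+S_j\in V\}\le q^{k}.
\]
Append $m-n$ independent standard Gaussian columns to $BA+S$. The resulting $m\times m$ matrix satisfies the hypotheses of Theorem \ref{thm:main}, and it is singular whenever $\rank(BA+S)<n$.
\end{proof}

\end{document}
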